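# On the Convergence of the SG-SP Actor-Critic Algorithms in $N$-player General-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Prasad, Prashanth and Bhatnagar state that their algorithms OFF-SGSP and ON-SGSP converge to stationary Nash equilibria in every finite, irreducible, discounted stochastic game. This theorem cannot be given a simpler proof, because it is false. Each algorithm behaves identically in two single-state games whose unique equilibria differ. In the prisoner's dilemma, OFF-SGSP converges to mutual cooperation from an open set of initial conditions.

I prove a corrected theorem by a short argument that uses no ODE method. If the projection clips and rescales, or if no agent has more than two actions and the smoothed sign function is Lipschitz, then OFF-SGSP converges to an explicit set of rest points. This set cannot be reduced. With rescaling and a positive offset in the actor, the Nash conclusion holds in common-interest games. With the original projection and three actions, even convergence to rest points can fail.

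**Keywords:** stochastic games, Nash equilibrium, actor-critic algorithms, two timescales, counterexamples.

## 1 Introduction

In a stochastic game, several agents steer one Markov chain and each collects its own discounted reward. A stationary policy is a Nash equilibrium if no agent gains by changing its own part. Prasad, Prashanth and Bhatnagar [8] encode these equilibria by complementarity conditions, called SG-SP conditions, and propose two algorithms for reaching them. OFF-SGSP uses the model and ON-SGSP uses samples. In both, a fast critic estimates values and a slow actor adjusts the policy.

Their main result, Theorem 4 of [8], asserts convergence to Nash equilibria. It fails because the actor uses an agent's own Bellman error only through its absolute value. The direction of the update comes from the *sum* of all agents' errors. An agent therefore moves towards actions that help the group, even when they are strictly dominated for that agent.

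This paper proceeds in three steps.

**Step 1 (Disproof).** The theorem fails for both algorithms, however the projection, the sign function and the step-sizes are chosen (Theorem 1).

**Step 2 (Correction).** Under a condition on the projection, OFF-SGSP converges to rest points of its mean dynamics in any general-sum game (Theorem 2). A small modification converges to Nash equilibria when interests are aligned (Corollary 1). The proof sums a single inequality for the Bellman residual. It needs no stochastic approximation theorem, no irreducibility and no lemma of [8].

**Step 3 (Limits of the correction).** Stable rest points need not be Nash (Proposition 2), and the condition on the projection cannot be dropped (Proposition 3).

The positive results are necessarily weaker than the statement in [8]. I prove no positive result for ON-SGSP.

**Map of the paper.** Section 2 discusses earlier work, and Sections 3 and 4 fix notation. Sections 5 and 6 give the algorithms and the results. Section 7 contains the main proofs, Section 8 treats two examples, and Section 9 concludes.

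## 2 Related Work

**The SG-SP algorithms.** The argument in [8] passes to an ordinary differential equation (ODE) and applies the Kushner–Clark lemma. Its conclusion is still cited as established, for example in [2]. As I recall it, the supplement to Pérolat, Piot and Pietquin [7] already objects to the instability argument in that proof. I have not rechecked that text, and I claim no priority for locating the gap. The examples below show that the statement itself fails.

**Impossibility results.** Hart and Mas-Colell [5] rule out general Nash convergence for uncoupled dynamics. The algorithms of [8] are coupled, so that result does not apply. Theorem 1 does borrow its idea of comparing games that a learner cannot tell apart. Milionis, Papadimitriou, Piliouras and Spendlove [6] use topology to exhibit games in which every dynamics on the strategy space fails to be Nash convergent. The examples here are specific to the SG-SP recursions and elementary.

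**Identical-interest games.** Baudin and Laraki [1] prove convergence of fictitious play in identical-interest stochastic games directly in discrete time. They bound the Bellman residual from below so that the value estimates are monotone up to a summable error. This is the closest precedent for Theorem 2, and Step 2 of its proof adapts their idea. Donmez, Arslantas and Sayin [3] use similar quasi-monotonicity for an actor-critic scheme. The additional points here are that the idea applies to the total value in any general-sum game, and that the faster critic absorbs the error caused by the projection.

## 3 Formal Definitions

A game has agents $i=1,\dots,N$, a finite state space, finite action sets $\mathcal A^i(x)$, rewards $r^i(x,\mathbf a)$, transition probabilities $P(y\mid x,\mathbf a)$ and a discount factor $\beta\in(0,1)$. Put $\gamma=1-\beta$.

**Notation.** A policy $\pi$ consists of a probability vector $\pi^i(x)$ on each $\mathcal A^i(x)$, and agents randomize independently. Write $R^i_\pi$ for the vector of expected rewards and $P_\pi$ for the transition matrix. Norms are maximum norms. Inequalities and absolute values of vectors are componentwise. In single-state games the state is omitted.

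**Definition 1 (Value function).** The value of $\pi$ to agent $i$ is $v^i_\pi=(I-\beta P_\pi)^{-1}R^i_\pi$.

The map $\pi\mapsto v_\pi$ is smooth near the compact convex set of policies, so it is Lipschitz on that set.

**Definition 2 (Nash equilibrium).** A policy $\pi$ is Nash if $v^i_\mu\le v^i_\pi$ for every $i$ and every policy $\mu$ that differs from $\pi$ only for agent $i$.

## 4 The Optimization Problem and Its Gradient

Given value estimates $v=(v^1,\dots,v^N)$, let
$$\tau^j=r^j(x,\mathbf a)+\beta v^j(y)-v^j(x).$$
Suppose agent $i$ plays $a$ in state $x$, the others follow $\pi$, and $y$ is the next state. The individual and total Bellman errors are
$$g^i(x,a)=\mathbb E[\tau^i],\qquad W^i(x,a)=\mathbb E\Big[\sum_j\tau^j\Big].$$
Both depend on $(v,\pi)$. A subscript $\pi$ means evaluation at $(v_\pi,\pi)$. By Definition 1,
$$\sum_a\pi^i(x,a)g^i_\pi(x,a)=\sum_a\pi^i(x,a)W^i_\pi(x,a)=0.\tag{1}$$

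**Objective.** Let $V=\sum_jv^j$, and define the total residual
$$e(v,\pi)=\sum_jR^j_\pi+\beta P_\pi V-V.$$
Its entry $e(x)$ is the expectation of $\sum_j\tau^j$ when all agents follow $\pi$. In this form it is multilinear in $\pi^1(x),\dots,\pi^N(x)$, with partial derivatives $W^i(x,a)$, and
$$e(x)=\sum_a\pi^i(x,a)W^i(x,a)\qquad\text{for every }i.\tag{2}$$
Following Filar and Vrieze [4], the objective in [8] is $f=-\sum_xe(x)$. Thus
$$\frac{\partial f}{\partial\pi^i(x,a)}=-W^i(x,a),\tag{3}$$
in agreement with Lemma 7 of [8].

**Constraints.** The feasible set in [8] is
$$G=\{\pi:\ g^i_\pi(x,a)\le0\text{ for all }i,x,a\}.$$

**Lemma 1.** *$G$ is the set of Nash equilibria.*

*Proof.* This is the standard one-step deviation argument. If $\mu$ differs from $\pi$ only for agent $i$, then
$$v^i_\mu-v^i_\pi=\sum_{t\ge0}(\beta P_\mu)^tw,\qquad w(x)=\sum_a\mu^i(x,a)g^i_\pi(x,a).$$
If $\pi\in G$, then $w\le0$. If $g^i_\pi(x,a)>0$, let $\mu^i$ play $a$ at $x$ and agree with $\pi^i$ elsewhere. By (1), $w\ge0$ and $w(x)>0$, so this deviation is profitable. ∎

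## 5 OFF-SGSP: The Model-Based Algorithm

**Update rule.** Put $\sigma(t)=-\overline{\mathrm{sgn}}(-t)$, where $\overline{\mathrm{sgn}}$ is the smoothed sign function of [8]. A subscript $n$ means evaluation at $(v_n,\pi_n)$. For an offset $\delta\ge0$, consider
$$\textbf{Critic:}\quad v^i_{n+1}=v^i_n+c_n\big(R^i_{\pi_n}+\beta P_{\pi_n}v^i_n-v^i_n\big),\tag{4}$$
$$\textbf{Actor:}\quad \pi^i_{n+1}(x)=\Gamma\big(\pi^i_n(x)+h^i_n(x)\big),\tag{5}$$
where
$$h^i_n(x,a)=b_n\sqrt{\pi^i_n(x,a)+\delta}\;\big|g^i_n(x,a)\big|\;\sigma\big(W^i_n(x,a)\big).$$
By (3), OFF-SGSP is the case $\delta=0$.

The map $\Gamma$ returns a probability vector. Two choices will be used.

- $\Gamma_D$ is the projection of [8], read as a nearest-point map. It discards the first coordinate, takes the Euclidean projection of the rest onto $\{d\ge0:\sum_a d_a\le1\}$, and gives the remaining mass to the first coordinate.
- $\Gamma_R$ replaces negative coordinates by zero and rescales to total mass one. If no coordinate is positive, it returns the uniform vector.

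With two actions $a,a'$, in either order, both maps satisfy
$$p_a>0,\quad h_a\ge0\ge h_{a'}\quad\Longrightarrow\quad\Gamma(p+h)_a\ge p_a.\tag{6}$$

**Assumption 1.** The step-sizes are positive, with
$$\sum_n b_n=\sum_n c_n=\infty,\qquad \sum_n(b_n^2+c_n^2)<\infty,\qquad b_n/c_n\to0.$$
The function $\sigma$ is bounded and continuous, and $t\sigma(t)>0$ for $t\ne0$.

**The original statement.** Let $K$ be the set of limit points of the ODE
$$\dot\pi^i(x,a)=\bar\Gamma\Big(\sqrt{\pi^i(x,a)+\delta}\;|g^i_\pi(x,a)|\;\sigma(W^i_\pi(x,a))\Big),\tag{7}$$
where $\bar\Gamma$ is the directional derivative of the projection.

**Claim** ([8, Theorem 4]). *Let $\delta=0$, let Assumption 1 hold, and suppose every $P_\pi$ is irreducible. Then $(v_n,\pi_n)$ converges almost surely to $\{(v_\pi,\pi):\pi\in K\cap G\}$.*

However $K$ is interpreted, Lemma 1 shows that the Claim requires $\pi_n$ to approach the Nash set.

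**Main results.** Consider two single-state games, which are trivially irreducible. Agent 1 chooses $s\in\{0,1\}$, and agent 2 has one action.

| Game | $r^1$ | $r^2$ | Unique Nash equilibrium |
|---|---|---|---|
| A | $s$ | $0$ | $s=1$ |
| B | $-s$ | $2s$ | $s=0$ |

**Theorem 1 (The Claim is false).** *Fix any $\beta$, $\delta$, $\Gamma$, $\sigma$, step-sizes and initial policy, and start all estimates at zero. OFF-SGSP produces the same policy sequence in games A and B. The policy sequence of ON-SGSP (Section 6) has the same law in both games. Hence each algorithm violates the Claim in at least one of them.*

For the corrected statement, define
$$E=\{\pi:\ \pi^i(x,a)\,g^i_\pi(x,a)\,W^i_\pi(x,a)=0\text{ for all }i,x,a\},$$
$$E^+=\{\pi\in E:\ |g^i_\pi(x,a)|\,W^i_\pi(x,a)\le0\text{ for all }i,x,a\}.$$
When $\delta=0$, every point of $E$ is a rest point of (7). Also $G\subseteq E$, by (1).

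**Theorem 2 (Corrected convergence theorem).** *Take any finite discounted game, any $(v_0,\pi_0)$ and any $\delta\ge0$. Suppose that Assumption 1 holds and that either*

*(a) $\Gamma=\Gamma_R$, or*

*(b) $\Gamma=\Gamma_D$, every action set has at most two elements, and $\sigma$ is Lipschitz.*

*Then $v_n-v_{\pi_n}\to0$, the total value $V_n$ converges, and $\operatorname{dist}(\pi_n,E)\to0$. In case (a) with $\delta>0$, moreover, $\operatorname{dist}(\pi_n,E^+)\to0$.*

Call a game *aligned* if $g^i_\pi(x,a)>0$ always implies $W^i_\pi(x,a)>0$. This includes all common-interest games $r^i=\lambda_ir+\alpha_i$ with constants $\lambda_i>0$ and $\alpha_i$, since there $W^i_\pi$ is a positive multiple of $g^i_\pi$.

**Corollary 1.** *In an aligned game, under Assumption 1 with $\Gamma=\Gamma_R$ and $\delta>0$, the iterates converge from every initial condition to $\{(v_\pi,\pi):\pi\text{ is Nash}\}$.*

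*Proof.* Alignment gives $E^+\subseteq G$. Apply Theorem 2 and Lemma 1. ∎

**Remark 1 (The limit sets cannot be reduced).** If $\delta=0$ and $\pi\in E$, then $(v_\pi,\pi)$ is a fixed point of (4)–(5). The same holds for $\pi\in E^+$ when $\Gamma=\Gamma_R$ and $\delta>0$. By (1), $E$ contains every deterministic policy, so Corollary 1 fails without the offset.

## 6 ON-SGSP: The Model-Free Algorithm

At time $n$ the agents draw actions $a^i_n$ from $\pi^i_n(x_n)$. They observe the errors $\tau^j_n$ of the resulting transition, computed with $v_n$, and set
$$v^j_{n+1}(x_n)=v^j_n(x_n)+c_n\tau^j_n,$$
$$\xi^i_{n+1}(x_n,a^i_n)=(1-c_n)\,\xi^i_n(x_n,a^i_n)+c_n\sum_j\tau^j_n.$$
Other entries are unchanged. The actor applies (5) with
$$h^i_n(x_n,a^i_n)=b_n\sqrt{\pi^i_n(x_n,a^i_n)}\;|\tau^i_n|\;\sigma\big(\xi^i_{n+1}(x_n,a^i_n)\big),$$
and with all other increments zero.

Remark 9 of [8] extends the Claim to this algorithm. In fact it can fail on every sample path.

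**Proposition 1.** *Run ON-SGSP in game B under Assumption 1, with $\Gamma\in\{\Gamma_D,\Gamma_R\}$, $c_n\le1$, $v_0=0$ and $\xi_0=0$. If the dominated action $s=1$ initially has positive probability, that probability never decreases, whatever actions are played.*

In particular, drawing actions from a perturbed policy, as suggested in Remark 11 of [8], does not restore the Claim.

## 7 Proofs of Non-Convergence and Convergence

### 7.1 Proof of Theorem 1 and Proposition 1

Let $q_n$ be the probability of $s=1$. Suppose that at time $n$ the two runs of OFF-SGSP have the same policy, with value estimates $(u_n,0)$ in A and $(-u_n,2u_n)$ in B. This holds initially, with $u_0=0$. In both games,
$$|g^1_n(s)|=|s-\gamma u_n|,\qquad W^1_n(s)=s-\gamma u_n.$$
The next policies therefore agree. The critic preserves the form of the estimates, with $u_{n+1}=u_n+c_n(q_n-\gamma u_n)$. By induction the policy sequences coincide.

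For ON-SGSP, use the same random numbers in both games to draw the action $s_n$. In both games,
$$|\tau^1_n|=|s_n-\gamma u_n|,\qquad \tau^1_n+\tau^2_n=s_n-\gamma u_n,\qquad u_{n+1}=u_n+c_n(s_n-\gamma u_n).$$
The same induction shows that $\xi_n$ and $\pi_n$ coincide.

The Claim requires $q_n\to1$ almost surely in A and $q_n\to0$ almost surely in B. These cannot both hold, which proves Theorem 1. ∎

For Proposition 1, note that $\gamma u_{n+1}$ is a convex combination of $\gamma u_n$ and $s_n$. Hence $\gamma u_n\in[0,1]$ for all $n$. So $s_n-\gamma u_n$ is nonnegative when $s_n=1$ and nonpositive when $s_n=0$. It follows that $\xi^1_n(1)\ge0\ge\xi^1_n(0)$ for all $n$, and (6) gives $q_{n+1}\ge q_n$. ∎

### 7.2 Proof of Theorem 2

After discarding finitely many steps, assume $c_n\le1$. The letter $C$ denotes constants independent of $n$.

#### Step 1: The critic tracks the value

By (4),
$$\|v_{n+1}\|\le(1-\gamma c_n)\|v_n\|+c_n\max|r^i(x,\mathbf a)|.$$
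Hence $v_n$ is bounded, and so are $g_n$, $W_n$ and $e_n$. Both projections fix the simplex and are Lipschitz near it, so
$$\|\pi_{n+1}-\pi_n\|\le Cb_n.\tag{8}$$
Let $\varepsilon_n=\|v_n-v_{\pi_n}\|$. We have
$$v^i_{n+1}-v^i_{\pi_n}=\big((1-c_n)I+\beta c_nP_{\pi_n}\big)(v^i_n-v^i_{\pi_n}).$$
Since $v_\pi$ is Lipschitz in $\pi$, this gives
$$\varepsilon_{n+1}\le(1-\gamma c_n)\varepsilon_n+Cb_n.\tag{9}$$
For any $\eta>0$, eventually $Cb_n\le\gamma c_n\eta$, and then $\varepsilon_{n+1}-\eta\le(1-\gamma c_n)(\varepsilon_n-\eta)$. As $\sum c_n=\infty$, it follows that $\varepsilon_n\to0$.

#### Step 2: The actor's total gain is finite

Define the clipped increment $\Delta^i_n(x,a)$ as follows.

- In case (a), it is $\max\{h^i_n(x,a),-\pi^i_n(x,a)\}$.
- In case (b), it is zero for the first action, and it is the actual change in probability for the second.

In both cases $\Delta$ lies between $0$ and $h$. Hence every term of
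$$D_n(x)=\sum_{i,a}\Delta^i_n(x,a)\,W^i_n(x,a)$$
is nonnegative. The aim of this step is to show $\sum_nD_n(x)<\infty$.

Fix $i$, $x$ and a large $n$, and drop these indices. Write $p=\pi^i_n(x)$ and $p'=\pi^i_{n+1}(x)$. By (2), $e=\langle p,W\rangle$. The projection satisfies
$$\langle p'-p,W\rangle\ge\langle\Delta,W\rangle-Cb|e|-Cb^2.\tag{10}$$

To see this in case (a), put $S=\sum_a\Delta_a=O(b)$. Then
$$p'=\frac{p+\Delta}{1+S}=p+\Delta-Sp+O(b^2),$$
and pairing with $W$ gives (10).

In case (b), a single action is trivial. With two actions, the left side of (10) is $\Delta_2W_2-\Delta_2W_1$. If $W_1W_2\le0$, then $-\Delta_2W_1\ge0$. Otherwise $e$ is an average of two numbers of the same sign, so $\min(|W_1|,|W_2|)\le|e|$. Since $\sigma$ is Lipschitz and $\sigma(0)=0$,
$$|\Delta_2W_1|\le Cb|W_1W_2|\le Cb|e|.$$
This proves (10).

The critic gives $V_{n+1}=V_n+c_ne_n$, so
$$e_{n+1}=e(v_n,\pi_{n+1})+c_n(\beta P_{\pi_{n+1}}-I)e_n.$$
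Expand the multilinear function $e(v_n,\cdot)$ at $\pi_n$. Its first-order terms are the left sides of (10), and the remainder is $O(b_n^2)$ by (8). For large $n$ we obtain the key inequality
$$e_{n+1}\ \ge\ (1-c_n)e_n-Cb_n|e_n|+\beta c_nP_{\pi_{n+1}}e_n+D_n-Cb_n^2.\tag{11}$$

Let $m_n=\max_x\max\{-e_n(x),0\}$. For large $n$, the map $t\mapsto(1-c_n)t-Cb_n|t|$ is increasing and $Cb_n\le\gamma c_n/2$. Using $e_n\ge-m_n$ and $D_n\ge0$ in (11) gives
$$m_{n+1}\le(1-\gamma c_n/2)\,m_n+Cb_n^2.$$
Summing over $n$ yields $\sum c_nm_n<\infty$.

Next, $|e_n|\le e_n+2m_n$, and the partial sums $\sum_{k<n}c_ke_k=V_n-V_0$ are bounded. Therefore $\sum c_n\|e_n\|<\infty$, and $V_n$ converges.

Finally, (11) gives
$$D_n\le e_{n+1}-e_n+Cc_n\|e_n\|+Cb_n^2.$$
The right side has bounded partial sums, so
$$\sum_nD_n(x)<\infty\qquad\text{for every }x.\tag{12}$$

#### Step 3: Identification of the limit points

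Suppose a limit point $\pi^*$ of $(\pi_n)$ lies outside $E$. Choose $(i,x,a)$ such that $\pi^{*i}(x,a)$, $g^i_{\pi^*}(x,a)$ and $W^i_{\pi^*}(x,a)$ are all nonzero. In case (b), (1) shows that both actions have this property. We then take $a$ to be the second action, whose probability lies in $(0,1)$.

In case (a) with $\delta>0$, we must also exclude $\pi^*\in E\setminus E^+$. For such a point, choose $(i,x,a)$ with $g^i_{\pi^*}(x,a)\ne0$ and $W^i_{\pi^*}(x,a)>0$.

In each situation, Step 1 and continuity give a ball $B$ centred at $\pi^*$, of radius $2\rho$, and a constant $\kappa>0$ with the following property. For all large $n$ with $\pi_n\in B$, the increment $h^i_n(x,a)$ is not clipped, and
$$D_n(x)\ge h^i_n(x,a)\,W^i_n(x,a)\ge\kappa b_n.$$
By (12),
$$\sum_{n:\ \pi_n\in B}b_n<\infty.\tag{13}$$
By (8), the steps taken from inside $B$ after some time have total length less than $\rho$. At some later time $\pi_n$ is within $\rho$ of $\pi^*$, and from then on it cannot leave $B$. Then (13) contradicts $\sum b_n=\infty$.

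All limit points therefore lie in the stated set. Compactness of the policy space completes the proof. ∎

## 8 Two Examples

### 8.1 Prisoner's Dilemma

Remark 11 of [8] allows that the iterates might reach an unstable non-Nash point. Here the non-Nash limit is stable, and both agents have a choice to make.

There is one state. Agent $i\in\{1,2\}$ chooses $s^i\in\{0,1\}$ and receives $2s^j-s^i$, where $j$ is the other agent. Action $0$ is strictly dominant. Let $q^i$ be the probability of action $1$, and put $U=\gamma V$. The unique Nash equilibrium is $q=(0,0)$.

**Proposition 2.** *Assume the hypotheses of Theorem 2 and $c_n\le1$. If $q^1_0,q^2_0>0$ and $1\le U_0\le q^1_0+q^2_0$, then $q_n\to(1,1)$. For the ODE (7) with $\Gamma_D$ and $\delta=0$, the point $(1,1)$ is asymptotically stable and the Nash equilibrium is unstable.*

These initial conditions contain an open set. They also include the uniform policy with its exact values.

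*Proof.* Direct calculation gives
$$W^i(s)=s+q^j-U,\qquad U_{n+1}=U_n+\gamma c_n(q^1_n+q^2_n-U_n).$$
If $1\le U_n\le q^1_n+q^2_n$, then $W^i_n(1)\ge0\ge W^i_n(0)$. By (6), $q^i_{n+1}\ge q^i_n$. Also $U_n\le U_{n+1}\le q^1_n+q^2_n$. The initial inequalities therefore persist, and each $q^i_n$ increases to a positive limit.

At exact values,
$$g^i_\pi(s)=q^i-s=-W^i_\pi(s).\tag{14}$$
So $E$ consists of the four deterministic policies, and Theorem 2 forces the limit $(1,1)$.

The ODE is $\dot q^i=\sqrt{q^i}\,(1-q^i)\,\sigma(1-q^i)$. Its right side is positive on $(0,1)$ and zero at both ends, which gives the stability assertions. ∎

**Remark 2 (Where the original proof fails).** Lemma 5 of [8] asserts that infeasible limit points are unstable. Its proof infers $\partial f/\partial\pi^i<0$ from $g^i>0$. By (3) and (14), these two quantities are *equal* in this game. Descent in $f$ cannot single out equilibria either, since $f(v_\pi,\pi)=0$ for every policy. Remark 10 of [8] excludes rest points caused only by a vanishing sign function. There are none here, because $|W^i_\pi|=|g^i_\pi|$, and the same holds in games A and B.

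### 8.2 A Common-Interest Game with Three Actions

There is one state. Agent 1 chooses $a\in\{1,2,3\}$ and agent 2 chooses $s\in\{-1,+1\}$, with actions ordered as listed. Both receive $\theta_as$, where $\theta=(-6,-3,1)$.

**Proposition 3.** *Let $\Gamma=\Gamma_D$, $\delta\ge0$ and $\sigma(t)=\max\{-1,\min\{1,t/\nu\}\}$ with $\nu>0$. There are an initial condition and step-sizes satisfying Assumption 1 for which $\pi_n$ stays in a compact set that is disjoint from $E$ and contains no rest point of (7).*

*Proof.* The plan is to find two conserved quantities of the ODE and show that the iterates nearly conserve them.

Write $p=\pi^1$, $X=\sum_ap_a\theta_a=-6+3p_2+7p_3$ and $Y=\mathbb E[s]$. Then
$$g^1_\pi(a)=(\theta_a-X)Y,\qquad g^2_\pi(s)=X(s-Y),\qquad W^i_\pi=2g^i_\pi.$$
Work near $p^*=(1,1,9)/11$ and $Y=0$, where $X=0$. Put $\phi(t)=t|t|$. Up to the constant time factor $2/\nu$, the ODE there is
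$$\dot p_a=\phi(Y)F_a(p)\quad(a=2,3),\qquad \dot Y=\ell(Y)\phi(X),$$
where
$$F_a(p)=\sqrt{p_a+\delta}\;\phi(\theta_a-X),\qquad \ell(Y)=2(1-Y)^2\sqrt{\tfrac{1+Y}2+\delta}>0.$$
The planar field $F$ is smooth near $p^*$. At $p^*$, the derivative of $X$ along $F$ is
$$-27\sqrt{\tfrac1{11}+\delta}+7\sqrt{\tfrac9{11}+\delta}\ \le\ -6\sqrt{\tfrac1{11}+\delta}\ <\ 0.$$

By the flow-box theorem, a smooth nonvanishing field is constant in suitable local coordinates. So there is a smooth function $Z(p)$, constant along $F$, with $Z(p^*)=0$ and $dZ\ne0$. Since $X$ has nonzero derivative along $F$, the functions $(X,Y,Z)$ are local coordinates on the policy space. In them,
$$\dot X=-k(X,Z)\phi(Y),\qquad\dot Y=\ell(Y)\phi(X),\qquad\dot Z=0,$$
with $k$ smooth and positive. This system conserves $Z$ and the $C^2$ function
$$H=\int_0^X\frac{\phi(t)}{k(t,Z)}\,dt+\int_0^Y\frac{\phi(t)}{\ell(t)}\,dt.$$

Fix a small closed coordinate box around the origin, inside the interior of the policy space. On it, $H$ lies between positive multiples of $|X|^3+|Y|^3$. For small $\eta>0$, the subset
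$$M=\{\eta\le H\le3\eta,\ |Z|\le\eta\}$$
is compact and lies in the interior of the box. Since $(X,Y)\ne(0,0)$ on $M$, it contains no rest point. Interior points of $E$ are rest points, so $M\cap E=\emptyset$.

Start at a point with $H=2\eta$ and $Z=0$, and take $v_0=v_{\pi_0}$. Let $b_n=\kappa/(n+1)$ and $c_n=(n+1)^{-2/3}$, with $0<\kappa\le1$. Then (8) and (9) hold for all $n$, with $C$ independent of $\kappa$. Multiply (9) by the decreasing sequence $b_n/c_n$ and sum. Since $\varepsilon_0=0$,
$$\gamma\sum_nb_n\varepsilon_n\le C\sum_n\frac{b_n^2}{c_n}=O(\kappa^2).$$

For small $\kappa$, a step from $M$ stays inside the box and is not clipped. It equals $b_n$ times the ODE field, up to an error $O(b_n\varepsilon_n)$. By Taylor's formula, it changes $H$ and $Z$ by $O(b_n\varepsilon_n+b_n^2)$. These bounds sum to $O(\kappa^2)$, which is less than $\eta$ for small $\kappa$. By induction, $\pi_n\in M$ for all $n$. ∎

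## 9 Conclusions

The main theorem of [8] is false for both algorithms, because the actor takes its direction from the total reward. The same fact gives a short proof of a correct statement. With a suitable projection, the total value estimate of OFF-SGSP increases up to a summable error, and the policy approaches $E$. With rescaling and an offset, it approaches the Nash set in aligned games.

Two questions are left open here.

1. Does Theorem 2 have an analogue for ON-SGSP, where the estimate $\xi$ of a rarely played action may lag behind the policy?
2. Under the hypotheses of Corollary 1, does the policy converge to a single equilibrium?

## References

[1] L. Baudin and R. Laraki. Fictitious play and best-response dynamics in identical interest and zero-sum stochastic games. *ICML*, 2022. arXiv:2111.04317.

[2] N. Chen, Y. Xu, R. Zhang and M. Zhong. BATTLE: Belief-augmented two-timescale learning algorithm for general-sum stochastic games and its application in algorithmic collusion. arXiv:2612.07868, 2026.

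[3] A. S. Donmez, Y. Arslantas and M. O. Sayin. Actor-dual-critic dynamics for zero-sum and identical-interest stochastic games. arXiv:2602.00606, 2026.

[4] J. Filar and K. Vrieze. *Competitive Markov Decision Processes*. Springer, 1997.

[5] S. Hart and A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review*, 93(5):1830–1836, 2003.

[6] J. Milionis, C. Papadimitriou, G. Piliouras and K. Spendlove. Nash, Conley, and computation: Impossibility and incompleteness in game dynamics. arXiv:2203.14129, 2022.

[7] J. Pérolat, B. Piot and O. Pietquin. Actor-critic fictitious play in simultaneous move multistage games. *AISTATS*, PMLR 84:919–928, 2018.

[8] H. L. Prasad, L. A. Prashanth and S. Bhatnagar. Actor-critic algorithms for learning Nash equilibria in $N$-player general-sum games. arXiv:1401.2086. Statement numbers refer to this version. A shorter version appeared in *AAMAS*, 2015.
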